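# Policy Gradients Are Nearly Sample-Optimal for Learning to Explore a Fixed Number of Bernoulli Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit policies can be trained by gradient ascent on instances drawn from an unknown prior. We show that such training can approach the Bayes-optimal regret, and that no other learner needs substantially fewer instances. Fix a number of Bernoulli arms $K\ge2$ and an accuracy $\varepsilon$, and let the horizon $n$ be large. We construct a differentiable policy and a curriculum for stochastic gradient ascent. For every prior, however correlated, the trained policy has expected Bayes regret at most $(1+\varepsilon)R^*+1$, where $R^*$ is the optimum over all policies. Training uses only realized rewards, from $\tilde O(n^{\max\{3/2,\,(K+2)/4\}})$ instances. We prove a matching worst-case lower bound. It holds even if the learner sees each instance exactly and $1+\varepsilon$ is replaced by any constant. We also give matching bounds when the additive term is any number between $1$ and $\sqrt n/\log n$. The bounds match up to powers of $\log n$ that depend on $K$.

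## 1 Introduction

In a *Bayesian bandit*, an agent pulls arms whose mean rewards were drawn from a prior. The best policy depends on the prior in intricate ways. It may ignore some arms, or pull a bad arm because that arm predicts which other arm is good. In applications the prior is rarely known, but sampled instances are often available.

Boutilier et al. [4] proposed learning the policy from such samples. Their algorithm, GradBand, runs gradient ascent on the Bayes reward of a differentiable policy. They proved convergence for one class, explore-then-commit policies with two Gaussian arms, and raised the question of guarantees for softmax policies. They also noted that the approach gives up Bayes optimality. In one of their experiments, a recurrent network did not learn to use an arm that identifies the instance.

This leaves two basic questions. Can gradient ascent compete with the Bayes-optimal policy of an arbitrary unknown prior? If so, how many instances does it waste relative to the best possible learner?

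We answer both for a fixed number of Bernoulli arms. We compare regrets by their ratio. The optimal regret is of order $\log^2 n$ for regular priors [11], and can be constant or of order $\sqrt n$ for others. An additive error on the worst-case scale $\sqrt n$ therefore says little about many priors.

We make three contributions. First, we design SoftGate, a differentiable policy with $\tilde O(n^{K/4})$ parameters. Exact dynamic programming has $\Theta(n^{2K})$ states. Second, we prove that GradBand, run in stages with batch size one and a constant learning rate, trains SoftGate to within a factor $1+\varepsilon$ of the Bayes-optimal regret, plus a chosen additive slack. Third, we prove that its number of instances is optimal up to logarithmic factors. For constant slack, this number is $n^{3/2}$ for two, three and four arms. Each further arm multiplies it by $n^{1/4}$.

## 2 Setting

Let $[K]=\{1,\dots,K\}$. An instance has a mean vector $\mu\in[0,1]^K$, drawn from a prior $\mathcal P$. Its *reward table* has $n$ rows, which are i.i.d. given $\mu$, with entries $Y_{i,t}\sim\mathrm{Ber}(\mu_i)$. In round $t$, a policy pulls arm $I_t$ and observes $Y_{I_t,t}$.

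Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. The *regret of a run* is $\sum_t\Delta_{I_t}$. The Bayes regret of a policy $\pi$ and its optimum are
$$R(\pi;\mathcal P)=\mathbb E\sum_{t=1}^n\Delta_{I_t},\qquad R^*(\mathcal P)=\min_\pi R(\pi;\mathcal P).$$
The minimum is over all history-dependent policies. By backward induction, a deterministic policy $\pi^*$ attains it.

A *learner* receives $m$ independent instances from $\mathcal P$ and outputs a policy $\hat\pi$. It is *$(A,\rho)$-competitive* if
$$\mathbb E\,R(\hat\pi;\mathcal P)\le A\,R^*(\mathcal P)+\rho\qquad\text{for every prior }\mathcal P.$$
We call $\rho$ the *slack*. Throughout, $K$, $\varepsilon$ and $A$ are fixed, and $n$ exceeds a threshold that depends only on them. The symbols $\tilde O$ and $\tilde\Omega$ hide constants that depend on these quantities, and factors $(\log n)^{O(K^2)}$.

## 3 Policy Optimization

We train with a curriculum. In each stage, an episode starts with prescribed numbers of pulls of each arm. GradBand then optimizes the decision made at that point, while all later decisions stay frozen. The first stages start near the end of the horizon, and the last one starts in round one. Sections 4 and 5 give the details.

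The sample complexity is governed by the following function.

| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| $M(n,\rho)$ | $n^{3/2}/\rho^2$ | $n^{3/2}/\rho^{3/2}$ | $n^{(K+2)/4}/\rho$ |

**Theorem 1.** *Fix $K\ge2$ and $\varepsilon\in(0,1]$. For all large $n$ and all $\rho\in[1,\sqrt n]$, Algorithm 1 is $(1+\varepsilon,\rho)$-competitive on Bernoulli bandits. It trains $\tilde O(n^{K/4})$ parameters on $\tilde O(M(n,\rho))$ instances. From each instance it uses only the rewards observed in two runs.*

Appendix C contains the proof. The next result shows that neither more computation nor more information about each instance improves the rate.

**Theorem 2.** *Fix $K\ge2$ and $A\ge1$. For all large $n$ and all $\rho\in[1,\sqrt n/\log n]$, every $(A,\rho)$-competitive learner for Bernoulli bandits needs $\tilde\Omega(M(n,\rho))$ instances. This holds even if it observes their mean vectors.*

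The proof is in Appendix D. It builds many groups of instances that a policy can tell apart cheaply. In a few groups, a usually inferior arm is occasionally the best. The Bayes-optimal policy needs to check that arm only in those groups, and the learner does not know which groups they are.

This range of slacks is almost the whole nontrivial range above one, since regret $O(\sqrt{Kn})$ is attainable without training [14]. Priors with small support need fewer instances.

**Corollary 3.** *In Theorem 1, suppose that $\mathcal P$ is supported on at most $S$ unknown mean vectors, where $S$ is known. Then the same guarantee holds with $\tilde O(\min\{M(n,\rho),\,Sn/\rho^2\})$ instances. Only the stage length changes.*

For example, $\tilde O(n)$ instances suffice for unit slack on the two-instance prior with an informative arm in [4].

## 4 Differentiable Policy

SoftGate pulls arms in batches. It explores by force in proportion to the regret that it has demonstrably incurred. Its remaining decisions are learned.

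### 4.1 States

Let $\kappa=\varepsilon/22$. The *grid* consists of $0$ and its iterates under
$$t^+=t+\max\{1,\lfloor\kappa t\rfloor\}.$$
Note that $t^+\le(1+\kappa)(t+1)$. A *batch* on an arm raises its number of pulls from $t$ to $t^+$, unless the horizon ends first.

Decisions are made at vectors of pull counts $T$ that have all entries on the grid and $|T|=\sum_iT_i<n$. A *node* is a pair $(T,k)$ with $k\in[K-1]$. The number of nodes is $J=O(\log^Kn)$. We set
$$\delta=n^{-K-4},\qquad w=1+\sqrt{2\log(2Kn/\delta)},\qquad \gamma=\frac{\kappa}{8Kw},\qquad\lambda=\frac\kappa J,\qquad D=\frac{384Kw}{\kappa\lambda}.$$

Let $x_i$ be the number of ones observed from arm $i$. The *state* is $s=(T,q)$, where
$$q_i=\left\lfloor D\left(\sqrt{x_i}-\sqrt{T_i-x_i}\right)\right\rfloor .$$
We write $x\in s$ if $x$ produces $s$, and consider only states produced by some $x$. With $\psi(p)=\sqrt p-\sqrt{1-p}$, the state defines confidence intervals
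$$C_i=[l_i,u_i]=\left\{p\in[0,1]:\ \left|\sqrt{T_i}\,\psi(p)-q_i/D\right|\le w\right\}.$$
Let $l_{\max}=\max_il_i$. Arm $i$ is *live* if $u_i\ge l_{\max}$. The *certified regret* and the *level* of $s$ are
$$c(s)=\sum_iT_i\,(l_{\max}-u_i)_+,\qquad h(s)=\rho+c(s).$$

### 4.2 Algorithm SoftGate

A state is *forced* if only one arm is live, or if some live arm has $T_i+1\le(\gamma h(s))^2$. Otherwise it is *free*. A batched policy is *guarded* if, in every forced state, it chooses the live arm with the fewest pulls. Ties are broken by index.

SoftGate is guarded. In a free state $s$, it consults gates $k=1,\dots,K-1$ in order. Gate $k$ accepts with probability
$$\sigma\big(\sqrt{h(s)}\;\theta_{s,k}\big),\qquad\sigma(z)=1/(1+e^{-z}).$$
If gate $k$ is the first to accept, the next batch goes to arm $k$. If all gates reject, it goes to arm $K$. Thus the policy is a chain of two-way softmax decisions. A run *visits* node $(T,k)$ if it consults gate $k$ at counts $T$.

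High levels contain more states, but less can be lost in each of them.

**Lemma 4.** *(a) For any $H\ge1$, there are $\tilde O(\sqrt n\,H^{(K-2)/2})$ free states of level at most $H$. Every free state has $h(s)<\sqrt n/\gamma$.*

*(b) Suppose that a run is guarded from a free state $s$ onward, and that $\mu_i\in C_i$ for all $i$ throughout. Then its regret from $s$ onward is at most*
$$B_s=\frac{3Kn}{\gamma^2h(s)}.$$

The proof is in Appendix A.3. Part (a) gives the parameter count in Theorem 1. Summing it over dyadic ranges of levels between $\rho$ and $\sqrt n/\gamma$ gives
$$\Sigma:=\sum_{s\text{ free}}\frac1{h(s)}=\tilde O\!\left(\sqrt n\,\max\{\rho^{(K-4)/2},\,n^{(K-4)/4}\}\right)=\tilde O\!\left(\frac{\rho\,M(n,\rho)}{n}\right).\tag{1}$$
Low levels dominate this bound when $K<4$, and high levels dominate when $K>4$.

## 5 Reward Gradient

Order the nodes as $v_1,\dots,v_J$, by increasing $|T|$ and then by increasing $k$. Every run visits nodes in increasing order.

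The *stage policy* of node $(T,k)$ first pulls each arm $i$ exactly $T_i$ times, in a fixed order. It then follows SoftGate, beginning at gate $k$ if the state is free. Apart from $(T,k)$, it visits only later nodes.

Let the learning rate be $\alpha=\lambda\gamma^2/(72Kn)$. Let the stage length $L$ be the least positive integer such that
$$L\ge\frac{(1+\log(1+4L))\,\Sigma}{\alpha\lambda\rho}.\tag{2}$$
By (1), the total number of instances is $m=JL=\tilde O(M(n,\rho))$.

**Algorithm 1: GradBand with a backward curriculum.** Initialize $\theta=0$. For each node $(T,k)=v_J,\dots,v_1$:

1. Repeat $L$ times:
   - Draw a new instance. Run the stage policy twice on its table, with independent gate decisions.
   - Let $s$ be the common state of the runs at counts $T$. Let $G$ be the reward of the first run minus that of the second.
   - If $s$ is free, let $p$ be the acceptance probability of gate $k$. Let $a\in\{0,1\}$ indicate whether it accepted in the first run. Update
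   $$\theta_{s,k}\leftarrow\theta_{s,k}+\alpha\sqrt{h(s)}\,(a-p)\,G.$$
2. Choose one of the $L$ iterations uniformly at random. Freeze the parameters of this node at their values from the start of that iteration.

The update is the empirical gradient of [4] for the stage policy, with batch size one and their baseline $b^{\mathrm{self}}$. It changes the logit of the gate by $\eta_s(a-p)G$, where $\eta_s=\alpha h(s)$. The factor $\sqrt{h(s)}$ in the policy ensures that $\eta_sB_s=\lambda/24$ in every free state.

We analyze each gate with the following lemma. The numbers $Q_0$ and $Q_1$ represent the costs of rejecting and accepting.

**Lemma 5.** *Let $Q_0,Q_1,B,\xi,\chi\ge0$ and $\eta>0$. Let $z_1=0$ and*
$$z_{\ell+1}=z_\ell+\eta(a_\ell-p_\ell)G_\ell,\qquad p_\ell=\sigma(z_\ell),$$
*where $a_\ell\sim\mathrm{Ber}(p_\ell)$ given the past and $|\eta G_\ell|\le1$. Let $V_\ell=p_\ell Q_1+(1-p_\ell)Q_0$. Suppose that, conditionally on the past and on $a_\ell=a$,*
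$$|\mathbb E\,G_\ell-(V_\ell-Q_a)|\le\xi,\qquad\mathbb E\,G_\ell^2\le3B(Q_a+V_\ell)+\chi.$$
*Then*
$$\frac{1-12\eta B}{L}\sum_{\ell=1}^L\mathbb E\,V_\ell\le\min\{Q_0,Q_1\}+2\xi+2\eta\chi+\frac{1+\log(1+4L)}{\eta L}.$$

Appendix B gives the proof. The baseline is what provides the second-moment condition. It cancels the reward of the best arm, so that $G$ is a difference of regrets plus noise.

## 6 Related Work

Bandit policies were trained by policy gradients in [4, 5, 10, 17]. The concavity result of [4] gives convergence to the best explore-then-commit policy. Theorem 1 compares with all policies.

Several papers bound the number of training tasks. Sharma and Suggala [20] compete with the best tuning of a given algorithm. Simchowitz et al. [21] bound the loss from a misspecified prior by its total variation error. Tamar et al. [22] and Rimon et al. [19] compete with the Bayes-optimal policy, additively and in general Markov decision processes. The general bound of [22] is exponential in the horizon. For a Lipschitz prior density in $K$ dimensions, the excess regret bound of [19] has order $n(\log m/m)^{1/(K+2)}$, which is constant when $m\approx n^{K+2}$. We allow a factor $1+\varepsilon$ and treat only bandits. In return, we need no density and obtain the optimal exponents.

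General convergence rates for softmax policy gradients depend on the number of states and on coverage [1, 16], and convergence can take exponential time [15]. Backward training from restart distributions is the idea of Bagnell et al. [2]. Klein et al. [9] combined it with softmax gradients. Lemma 5 is in the spirit of potential-based analyses of softmax gradient bandits [3, 13].

The forced states adapt successive elimination [7], and geometric batches appear in [18]. The trade-off between spending $h$ and risking $n/h$ is that of Lattimore's Pareto frontier [12]. Theorem 2 combines this trade-off with the classical argument about unseen points in supervised learning [6].

## 7 Conclusions

For a fixed number of Bernoulli arms, gradient ascent can learn nearly Bayes-optimal exploration under any prior. Its worst-case number of instances is optimal up to logarithmic factors.

Our constants are far from practical, and we report no experiments. The theorem concerns SoftGate with our curriculum, and does not cover recurrent networks. Some restrictions are unavoidable. By Theorem 2, the exponent of $n$ must grow with $K$. For arbitrary reward distributions on $[0,1]$, no finite number of instances suffices (Appendix D). We leave open whether the curriculum can be removed, and what the rate is when $\varepsilon=0$.

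## A Analysis of SoftGate

### A.1 Informal Analysis

We first turn $\pi^*$ into a guarded *reference policy* with almost the same regret. We then replace its decisions by learned gates, one node at a time.

The difficulty is that a state merges many vectors $x$. A gate is trained on one mixture of them, and the reference policy might arrive with another. We prevent this by hiding the latest batch of each frequently pulled arm from the simulated $\pi^*$. The probability of reaching a node is then nearly constant within a state. Each replacement costs a factor close to one, plus about $B_s/L$ per state.

### A.2 Confidence Intervals

We use the *stack model*. Given $\mu$, each arm has an independent sequence of i.i.d. rewards, and its $t$-th pull reveals the $t$-th entry. A single run has the same law in this model as on a table.

For $p,p'\in[0,1]$,
$$|\psi(p)-\psi(p')|=|\sqrt p-\sqrt{p'}|+|\sqrt{1-p}-\sqrt{1-p'}|.$$
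Together with $\psi'\ge1$, this gives
$$|p-p'|\le|\psi(p)-\psi(p')|\le2\sqrt{|p-p'|}.\tag{3}$$
Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(p,p')\ge(\psi(p)-\psi(p'))^2/2$.

Let $\hat\mu_{i,t}$ be the mean of the first $t$ entries of stack $i$. Let $E$ be the event that $\sqrt t\,|\psi(\hat\mu_{i,t})-\psi(\mu_i)|\le w-1$ for all $i$ and all $t\le n$. Chernoff's bound and a union bound give
$$\mathbb P(E^c)\le2Kn\,e^{-(w-1)^2/2}=\delta.$$

On $E$, we have $\mu_i\in C_i$ in every state of the run. Hence every optimal arm is live. Moreover $(l_{\max}-u_i)_+\le\Delta_i$, so $c(s)$ is at most the regret incurred so far. Finally, (3) shows that in every state
$$u_i-l_i\le\min\{1,2w/\sqrt{T_i}\}\le3w/\sqrt{T_i+1}.\tag{4}$$

Suppose that all intervals are valid and arm $i$ is chosen in a forced state $s$. If it is the only live arm, then $\Delta_i=0$. Otherwise $T_i+1\le(\gamma h(s))^2$. An optimal arm then has at least $T_i$ pulls, and the intervals of both arms contain $l_{\max}$. By (4), $\Delta_i\le6w/\sqrt{T_i+1}$. In both cases,
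$$T_i^+\Delta_i\le8w\min\{\gamma h(s),\sqrt n\}.\tag{5}$$

### A.3 Proof of Lemma 4

**(a)** In a free state, each live arm has $(\gamma h(s))^2<T_i+1\le n$. This bounds the level.

Fix $T$ and a pair of live arms. There are $\tilde O(1)$ choices. Order the arms by decreasing $T_i$. The statistic $q_i$ of the first arm has $\tilde O(\sqrt n)$ possible values. That of an unpulled arm has one.

Consider arms $i,j$ with $T_i\ge T_j\ge1$. Let $p_i\in C_i$ and $p_j\in C_j$ be closest points of their intervals. If the intervals are disjoint, the lower arm contributes at least $T_j|p_i-p_j|$ to $c(s)$. Thus $T_j|p_i-p_j|\le H$ in all cases. By (3) and the definition of the intervals,
$$\left|\frac{q_j}D-\sqrt{\frac{T_j}{T_i}}\,\frac{q_i}D\right|\le2w+2\sqrt{T_j|p_i-p_j|}.$$
Given $q_i$, there are therefore $\tilde O(\sqrt H)$ choices of $q_j$. If both arms are live, then $p_i=p_j$ and there are $\tilde O(1)$ choices.

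Apply the second bound to the later arm of the live pair. Apply the first bound to the other $K-2$ arms that follow the first arm. The product of these counts is $\tilde O(\sqrt n\,H^{(K-2)/2})$.

**(b)** An optimal arm is live in $s$, so its count plus one exceeds $(\gamma h(s))^2$. Counts never decrease. By (4), $\mu_*-l_{\max}\le3w/(\gamma h(s))$ in $s$ and in all later states.

Take an arm $i$ that receives a batch from $s$ onward. Let $s'$ be the state where its last batch starts, and let $T_i$ be its count there. The regret due to this arm is at most $T_i^+\Delta_i$. If $s'$ is forced, (5) bounds this by $8w\sqrt n$. If $s'$ is free, then $c(s')<\sqrt n/\gamma$. With the intervals of $s'$,
$$T_i\Delta_i\le T_i(\mu_*-l_{\max})+T_i(l_{\max}-u_i)_++T_i(u_i-\mu_i)\le\frac{3wn}{\gamma h(s)}+\frac{\sqrt n}\gamma+3w\sqrt n.$$
Now use $T_i^+\le2T_i+1$ and $\sqrt n\le n/(\gamma h(s))$. In either case,
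$$T_i^+\Delta_i\le\frac n{\gamma h(s)}\left(13w+\frac2\gamma\right)\le\frac{3n}{\gamma^2h(s)}.$$
Summing over the arms completes the proof. ∎

### A.4 Reference Policy

When an arm has count $t\le D^2$, we call its first $t$ stack entries *readable*. When $t>D^2$, only the first $t^-$ entries are readable, where $t^-$ is the previous grid point. Readable entries stay readable as the count grows.

The reference policy $\pi^{\mathrm{ref}}$ is guarded. In a free state, it simulates $\pi^*$ on the stacks from the beginning, until $\pi^*$ requests an unreadable entry. This must happen, because fewer than $n$ entries are readable. The next batch goes to the requested arm $i$. In terms of gates, the policy rejects at gates $k<i$ and accepts at gate $i$ if $i<K$.

**Lemma 6.** $R(\pi^{\mathrm{ref}};\mathcal P)+\rho\le e^{5\kappa}(R^*(\mathcal P)+\rho)$.

*Proof.* Let $Z$ and $Z^*$ be the regrets of $\pi^{\mathrm{ref}}$ and $\pi^*$ on the same stacks. Let $N_i^*$ be the number of times that $\pi^*$ pulls arm $i$. Assume $E$, and suppose that the last batch of $\pi^{\mathrm{ref}}$ on arm $i$ starts at count $t$.

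If the state is free, then $N_i^*$ exceeds the number of readable entries. For $t\le D^2$, this gives $t^+\le(1+\kappa)N_i^*$. For $t>D^2$, we have $\kappa t\ge1$, and so
$$t^+\le(1+\kappa)t\le(1+\kappa)^2(t^-+1)\le(1+\kappa)^2N_i^*.$$
If the state is forced, then (5) gives $t^+\Delta_i\le8w\gamma(\rho+Z)$.

Summing over the arms yields $Z\le(1+\kappa)^2Z^*+\kappa(\rho+Z)$. Hence $Z+\rho\le e^{4\kappa}(Z^*+\rho)$ on $E$. The complement of $E$ adds at most $n\delta\le\kappa\rho$ in expectation. ∎

Fix a node $(T,k)$, and let $x$ be the vector of stack sums at counts $T$. Given $x$, these stack prefixes are independent uniform arrangements, whatever $\mu$ is. Under this law, let $W_a(x)$ be the probability that $\pi^{\mathrm{ref}}$ visits the node and makes decision $a\in\{0,1\}$ there.

**Lemma 7.** *If $x$ and $x'$ belong to the same state, then $W_a(x)\le(1+\lambda)W_a(x')+\delta$.*

*Proof.* Fix the state $s=(T,q)$. On the way to $T$, the statistic of arm $i$ is either $q_i$ or a function of the entries up to an earlier grid point. The simulation uses only entries that are readable at $T$. So, for this fixed $s$, the event that defines $W_a$ depends only on the readable entries. It suffices to compare their laws under $x$ and $x'$.

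Consider one arm with count $t$, and drop its index. If $x=x'$, the laws agree. Otherwise let $d=|x-x'|\ge1$ and $x_0=\min\{x,t-x\}$. Equality of the statistics gives
$$|\sqrt x-\sqrt{x'}|+|\sqrt{t-x}-\sqrt{t-x'}|<1/D.$$
By (3), the left side is at least $d/\sqrt t$, so $t>D^2$. The display also implies $d\le(2\sqrt{x_0}+1/D)/D$. Since $d\ge1$, we obtain
$$d\le3\sqrt{x_0}/D,\qquad\sqrt{x_0}\ge D/3.$$

Let $b=t-t^-$ and $\varphi=b/t\ge\kappa/4$. Let $y$ be the number of ones among the $b$ unreadable entries when the sum is $x$. Apply Hoeffding's inequality for sampling without replacement [8] to the positions of the ones or of the zeros, whichever are fewer. It shows that $|y-\varphi x|\le w\sqrt{x_0}$, except with probability $2e^{-2w^2}$.

Fix a readable sequence with this property. The ratio of its probabilities under $x'$ and $x$ is
$$\binom b{y+x'-x}\binom tx\Big/\left[\binom by\binom t{x'}\right].$$
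This ratio or its reciprocal is a product of $d$ terms of the form
$$\frac{b-y-j}{\varphi(t-x)}\cdot\frac{\varphi x}{y+j+1}\cdot\frac{x+j+1}{x}\cdot\frac{t-x}{t-x-j},\qquad |j|,\,|j+1|\le d.$$
Each of the four fractions, or its reciprocal, differs from one by at most
$$\zeta=\frac{2w}{\varphi\sqrt{x_0}}\le\frac{24w}{\kappa D}\le\frac12.$$
So the logarithm of the ratio has absolute value at most $8d\zeta\le192w/(\kappa D)=\lambda/(2K)$.

Now multiply over the arms. Outside a set of probability at most $2Ke^{-2w^2}\le\delta$ under $x$, the two probabilities of the readable entries are within a factor $e^{\lambda/2}\le1+\lambda$. ∎

## B Proof of Lemma 5

By symmetry, assume that $Q_1\le Q_0$. Condition on the past and drop the index $\ell$. Let $U=\eta(a-p)G$ and $\Phi(z)=e^{-z}-z$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\Phi(z+U)-\Phi(z)\le-\frac Up+\frac{1-p}pU^2.$$

We have $\mathbb E\,U=\eta p(1-p)\left(\mathbb E[G\mid a=1]-\mathbb E[G\mid a=0]\right)$ and $(1-p)(Q_0-Q_1)=V-Q_1$. Therefore
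$$\mathbb E\,U/p\ge\eta(V-Q_1-2\xi).$$
Let $S_a=\mathbb E[G^2\mid a]$. Both $Q_1$ and $(1-p)Q_0$ are at most $V$, so
$$\frac{1-p}p\,\mathbb E\,U^2=\eta^2\left[(1-p)^3S_1+p(1-p)^2S_0\right]\le\eta^2\left[S_1+(1-p)S_0\right]\le\eta^2(12BV+2\chi).$$
We sum over the iterations, and use $\Phi(0)=1$ and $\Phi(z)\ge-z$. This gives
$$(1-12\eta B)\sum_{\ell=1}^L\mathbb E\,V_\ell\le L(Q_1+2\xi+2\eta\chi)+\frac{1+\mathbb E\,z_{L+1}}\eta.$$

It remains to bound the last logit. Given the past, $\mathbb E|U|\le\mathbb E|a-p|=2p(1-p)$. So one step increases $e^z$ in expectation by at most $2e^z\,\mathbb E|U|\le4p^2\le4$. By Jensen's inequality, $\mathbb E\,z_{L+1}\le\log(1+4L)$. ∎

## C Proof of Theorem 1

We first analyze a variant of Algorithm 1 that clips $G$ to $[-2B_s,2B_s]$. The clipping is removed at the end.

### C.1 One Stage

Fix a node $v_j=(T,k)$ and condition on the frozen parameters of all later nodes. Let $P(x)$ be the probability, under the prior, of the sums $x$ at counts $T$. Let $f_a(x)$ be the expected remaining regret given $x$, when decision $a$ is made at $v_j$ and the frozen policy is followed afterwards. For a free state $s$ with counts $T$, define
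$$P(s)=\sum_{x\in s}P(x),\qquad Q_{s,a}=\sum_{x\in s}P(x)f_a(x),\qquad V_s(p)=pQ_{s,1}+(1-p)Q_{s,0}.$$

We apply Lemma 5 to the gate of $s$. Imagine that its decision is drawn in every iteration, independently of the new instance. Its signal is the clipped $G$ if $s$ occurs, and zero otherwise. Let $\mathbf 1_s$ indicate that $s$ occurs.

Before clipping, $G=Z'-Z+X-X'$. Here $Z$ and $Z'$ are the regrets of the first and second run after round $|T|$. The variables $X$ and $X'$ are the corresponding sums of $Y_{I_t,t}-\mu_{I_t}$.

Given $\mu$, the first $|T|$ rounds and the gate decision, each of $X$ and $X'$ is a martingale sum with second moment at most $n/4$. By the Azuma–Hoeffding inequality, each exceeds $w\sqrt n$ in absolute value with probability at most $\delta$. By Lemma 4(b), for each run and either decision, the probability of starting in a free state and exceeding its bound $B_s$ is at most $\delta$. Using $G^2\le3(Z^2+Z'^2+X^2+X'^2)$, we get
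$$\mathbb E[\mathbf 1_sG\mid a]=V_s(p)-Q_{s,a},$$
$$\mathbb E[\mathbf 1_sG^2\mid a]\le3B_s\big(Q_{s,a}+V_s(p)\big)+2nP(s)+6n^2\delta.$$

Since $B_s\ge3K\sqrt n/\gamma\ge2w\sqrt n$, an iteration clips with probability at most $4\delta$, also when conditioned on $a$. As $|G|\le n$, clipping changes the mean by at most $4n\delta$. It does not increase the second moment.

Lemma 5 thus applies with $\eta=\eta_s$, $B=B_s$, $\xi=4n\delta$ and $\chi=2nP(s)+6n^2\delta$. We have $12\eta_sB_s=\lambda/2$, $\eta_s\le1$ and $4\alpha n\le\lambda$. So the acceptance probability $\hat p_s$ that the stage outputs satisfies, for both $a$,
$$\mathbb E\,V_s(\hat p_s)\le(1+\lambda)\left[Q_{s,a}+\lambda h(s)P(s)+\frac{1+\log(1+4L)}{\alpha h(s)L}+20n^2\delta\right].\tag{6}$$

### C.2 Combining the Stages

Let $\pi_j$ be the guarded policy that makes the reference decisions at $v_1,\dots,v_j$ and uses the learned gates at later nodes. Then $\pi_J=\pi^{\mathrm{ref}}$, and $\pi_0$ is the learned policy.

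The policies $\pi_j$ and $\pi_{j-1}$ differ only at $v_j$. Given $x$, the order of the stack prefixes is independent of $\mu$ and of the later entries. The behavior of the learned gates depends on these prefixes only through $x$. Therefore
$$R(\pi_j;\mathcal P)=F+\sum_{s,a}\sum_{x\in s}P(x)W_a(x)f_a(x),$$
$$R(\pi_{j-1};\mathcal P)=F+\sum_{s,a}\sum_{x\in s}P(x)W_a(x)\left[\hat p_sf_1(x)+(1-\hat p_s)f_0(x)\right].$$
The sums are over free states with counts $T$. The common term $F\ge0$ is the expected regret incurred before visiting $v_j$, or on runs that never visit it.

Let $\underline W_{s,a}=\min_{x\in s}W_a(x)$. The first identity and Lemma 7 applied to the second give
$$R(\pi_j;\mathcal P)\ge F+\sum_{s,a}\underline W_{s,a}Q_{s,a},$$
$$R(\pi_{j-1};\mathcal P)\le F+(1+\lambda)\sum_{s,a}\underline W_{s,a}V_s(\hat p_s)+2n\delta.\tag{7}$$

Let $r_j=\mathbb E\,R(\pi_j;\mathcal P)+\rho$. We substitute (6) into (7) and bound the three error terms. Note that $\sum_a\underline W_{s,a}\le1$.

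- The sum $\sum_{s,a}\underline W_{s,a}P(s)h(s)$ is at most the expected level at which $\pi^{\mathrm{ref}}$ visits $v_j$, counted as zero if there is no visit. On $E$, this level is at most $\rho$ plus the regret of the run. It is always at most $\rho+n$. So the first error term contributes at most $\lambda(r_J+n\delta)$.
- By (2), the second contributes at most $\lambda\rho$.
- At most $n^K$ states have counts $T$, so the third contributes at most $20n^{-2}$.

We have $1\le\rho\le r_J$, and the terms of order $n^{-2}$ or smaller total at most $\lambda$ for large $n$. Hence
$$r_{j-1}\le(1+\lambda)^2(r_j+3\lambda r_J).$$
We iterate this inequality, and then use $\lambda J=\kappa$ and Lemma 6:
$$r_0\le(1+\lambda)^{2J}(1+3\lambda J)\,r_J\le e^{5\kappa}r_J\le e^{10\kappa}(R^*(\mathcal P)+\rho).$$

The clipped and unclipped algorithms coincide, except with probability $4m\delta$. For large $n$ we have $m\le n^K$, so their expected regrets differ by at most $4nm\delta\le\kappa\rho$. Since $e^{11\kappa}=e^{\varepsilon/2}\le1+\varepsilon$, Algorithm 1 satisfies
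$$\mathbb E\,R(\hat\pi;\mathcal P)\le(1+\varepsilon)R^*(\mathcal P)+\varepsilon\rho.$$
The numbers of parameters and instances follow from Lemma 4(a), (1) and (2). ∎

### C.3 Proof of Corollary 3

Call a state *relevant* if $C_1\times\dots\times C_K$ contains a support point of $\mathcal P$. There are at most $SJ(2wD+1)^K$ relevant states. At each node, the other states have total probability at most $\delta$, so they contribute at most $2n\delta$ to (7).

We therefore need (6) only for relevant states. Since $h(s)\ge\rho$, the proof goes through when $\Sigma$ in (2) is replaced by $\min\{\Sigma,\,SJ(2wD+1)^K/\rho\}$. ∎

## D Proof of Theorem 2

### D.1 A Random Prior

Let $\vartheta=1/(2400A\log n)$. Choose a gap $\Delta$ with
$$1/\sqrt{\vartheta n}\le\Delta\le1/(2000\rho).$$
This range is nonempty for large $n$, because $\rho\le\sqrt n/\log n$. Define
$$\beta=1000\rho\Delta\le\tfrac12,\qquad\tau=\frac1{\vartheta n\Delta^2}\le1,\qquad t_1=\lceil\vartheta n\rceil,\qquad t_2=\lfloor\vartheta/\Delta\rfloor.$$

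A *cell* is a vector $\nu=(\nu_1,\nu_3,\dots,\nu_K)$. Its first coordinate ranges over a maximal grid in $[1/2,5/8]$ with spacing $4\sqrt{\log n/t_1}$. Each other coordinate ranges over a maximal grid in $[0,1/4]$ with spacing $4\sqrt{\log n/t_2}$. If $t_2=0$, this grid is $\{0\}$. The number of cells is
$$N=\tilde\Omega\big(\sqrt n\,\Delta^{-(K-2)/2}\big).$$
Each cell has two instances,
$$\mu^{\nu,\pm}=(\nu_1,\ \nu_1\pm\Delta,\ \nu_3,\dots,\nu_K).$$

Draw independent bits $\omega_\nu\sim\mathrm{Ber}(\vartheta)$. The prior $\mathcal P_\omega$ gives mass $\beta/N$ to each $\mu^{\nu,-}$ and mass $\omega_\nu\beta\tau/N$ to each $\mu^{\nu,+}$. The remaining mass is on the zero vector, where every policy has zero regret. Table entries are independent given the means, so tables reveal nothing further about $\omega$.

### D.2 Upper Bound on the Optimal Regret

Consider the following policy, which knows $\omega$ and stops when the horizon ends.

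1. Pull arm 1 for $t_1$ rounds, and each arm $i\ge3$ for $t_2$ rounds. Round the empirical means to a cell $\nu$.
2. If $\omega_\nu=0$, commit to arm 1.
3. Otherwise pull arm 2 for $\lceil\Delta^{-2}\log n\rceil$ rounds. Commit to it if its empirical mean exceeds $\nu_1$, and to arm 1 if not.

By Hoeffding's inequality, the rounding or the test errs with probability at most $2Kn^{-8}+n^{-2}$. Errors therefore cost at most $2/n$.

Without errors, the regret on $\mu^{\nu,-}$ is at most $(K\vartheta+2\omega_\nu\log n)/\Delta$. On $\mu^{\nu,+}$ with $\omega_\nu=1$, it is at most $K\vartheta/\Delta+2\vartheta n\Delta$. Since $\vartheta\tau n\Delta^2=1$, for large $n$ we have
$$\mathbb E_\omega R^*(\mathcal P_\omega)\le\beta\left[\frac{(2K+2+2\log n)\vartheta}\Delta+\frac4n\right]\le\frac{3\beta\vartheta\log n}\Delta=\frac\beta{800A\Delta}.\tag{8}$$

### D.3 Lower Bound for the Learner

Fix any policy and any cell. Let $R_\pm$ be the expected regrets on $\mu^{\nu,\pm}$. We claim that
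$$R_-+\frac{R_+}{n\Delta^2}\ge\frac1{200\Delta}.\tag{9}$$
Let $N_2$ be the number of pulls of arm 2. If $\mathbb E_-N_2\ge1/(200\Delta^2)$, then $R_-$ alone is large enough.

Otherwise, by the divergence decomposition [14, Lemma 15.1], the relative entropy between the two laws of the history is
$$\mathbb E_-N_2\cdot\mathrm{kl}(\nu_1-\Delta,\nu_1+\Delta)\le22\Delta^2\,\mathbb E_-N_2\le0.11.$$
Pinsker's inequality bounds their total variation distance by $1/4$. Since $n\Delta^2\ge1$, Markov's inequality gives $\mathbb P_-(N_2\ge n/2)\le1/4$. Hence $\mathbb P_+(N_2<n/2)\ge1/2$ and $R_+\ge n\Delta/4$. This proves (9).

Generate each training instance from a label that is independent of $\omega$. The label is $(\nu,-)$ with probability $\beta/N$, is $(\nu,+)$ with probability $\beta\tau/N$, and is blank otherwise. Label $(\nu,-)$ yields $\mu^{\nu,-}$. Label $(\nu,+)$ yields $\mu^{\nu,+}$ if $\omega_\nu=1$. All other cases yield the zero vector.

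Call a cell *unseen* if its plus label never occurs. Suppose that $m\le N/(2\beta\tau)$. Then each cell is unseen with probability at least $1/2$. Given the labels, the training data and the output policy, the bit of an unseen cell is still $\mathrm{Ber}(\vartheta)$. The conditional expected contribution of this cell to the Bayes regret is therefore $(\beta/N)(R_-+\vartheta\tau R_+)$. By (9),
$$\mathbb E\,R(\hat\pi;\mathcal P_\omega)\ge\frac\beta{400\Delta}.$$
By (8), an $(A,\rho)$-competitive learner has
$$\mathbb E\,R(\hat\pi;\mathcal P_\omega)\le\frac\beta{800\Delta}+\frac\beta{1000\Delta}<\frac\beta{400\Delta}.$$
This is a contradiction. So every such learner needs
$$m>\frac N{2\beta\tau}=\frac{N\vartheta n\Delta}{2000\rho}=\tilde\Omega\!\left(\frac{n^{3/2}\,\Delta^{-(K-4)/2}}\rho\right).$$
Take $\Delta=1/(2000\rho)$ if $K\le4$, and $\Delta=1/\sqrt{\vartheta n}$ if $K>4$. In both cases, the bound is $\tilde\Omega(M(n,\rho))$. ∎

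**General rewards.** If arm 1 may pay the deterministic reward $\nu_1$, then one pull reveals $\nu_1$ exactly. Its grid can then be arbitrarily fine, and the rest of the proof is unchanged. Hence, for the parameters of Theorem 2, no finite number of instances suffices when all reward distributions on $[0,1]$ are allowed.
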